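# Graphical Criteria for Macro Identification Formulas in Summary Causal Graphs with Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Summary causal graphs (SCGs) describe causal relations between whole time series and may contain both cycles and hidden confounders. The do-calculus is sound for macro total effects in SCGs, but its completeness has been established only one rule at a time. In this paper, we ask when a single formula in whole trajectories gives the effect for every time horizon. We first add a sound rule, *loop closing*, to the do-calculus. We then show that the enlarged calculus finds such a formula whenever one exists, provided the SCG is *insulated*. This class contains all acyclic SCGs, all unconfounded SCGs and a subdivision of every SCG. On a subclass, we also determine exactly which effects the do-calculus derives by itself. Both characterizations are hedge criteria that can be tested in polynomial time, and both conditions are necessary in every SCG. They replace the SC-hedge criterion, to which we give a counterexample.

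## 1 Introduction

When a causal graph is acyclic and fully specified, the do-calculus (Pearl 1995) produces a formula for every identifiable effect, and hedges characterize the remaining effects (Shpitser and Pearl 2006; Huang and Valtorta 2006). In dynamic systems, one often knows which time series influence each other without knowing the lags. This knowledge is recorded in a summary causal graph (SCG). The effect of setting entire series on other entire series is called a macro total effect.

Ferreira and Assaad (2025a) proved that the do-calculus is sound for these effects. They also proved that a rule which fails in the SCG fails in some compatible full-time graph. They pointed out two gaps. First, different derivations in different full-time graphs might end in the same formula, so their theorem does not decide whether a formula exists. Second, their graphical obstruction, the SC-hedge, came without a converse.

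This paper replaces the statement about single rules by statements about all formulas in whole trajectories. We introduce two obstructions, narrow hedges and wide hedges, and prove the following.

- In every SCG, a narrow hedge rules out every such formula, and a wide hedge rules out every do-calculus derivation. Feedback between the treatment and the remaining causes of the outcome rules out both (Theorem 4).
- In insulated SCGs, nothing else prevents a formula from existing. The formula is constructed using a new rule (Theorems 1 and 2).
- In strongly insulated SCGs, nothing else prevents a do-calculus derivation (Theorem 3).

Section 2 defines the models and the formulas. Section 3 presents the new rule, the two characterizations and the obstructions. Section 4 reviews related works, and Section 5 concludes with the limitations of our results.

## 2 Summary Causal Graphs and Macro Formulas

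An SCG $G$ is a graph with directed and bidirected edges on a finite set $\mathbb S$ of series.

**Definition 1 (Compatible model).** A model with horizon $n$ has finite-valued variables $V_{i,t}$ for $i\in\mathbb S$ and $1\le t\le n$. Each is a function of exogenous variables and of other variables at times at most $t$, and these dependencies are acyclic. The model is *compatible* with $G$ if:

1. a variable of series $j$ takes an argument from series $i$ only if $i\to j$;
2. the exogenous variables of two disjoint sets of variables are independent unless a bidirected edge of $G$ joins their series;
3. the observational distribution $P$ is strictly positive.

Instantaneous effects are allowed and stationarity is not assumed. Self-loops may be present or absent, and all graphical notions below ignore them.

We write $v_i$ for a trajectory of series $i$ and $v_C=(v_i)_{i\in C}$. The *scope* of $C$ is $\overline C=C\cup \mathrm{Pa}(C)$. A *C-component* is a nonempty set that is connected by its own bidirected edges. The *districts* of a set $T$ are its maximal C-components. A set $A\subseteq T$ is *ancestral in $T$* if $\overline A\cap T=A$. The strongly connected component (SCC) of $i$ is $\mathrm{scc}(i)$, and
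$$B(i)=\overline{\{i\}}\cap \mathrm{scc}(i),\qquad B(Z)=\bigcup_{i\in Z}B(i).$$

Let $L_i$ collect the exogenous variables of series $i$. Let $\delta_i(v,l_i)$ be the indicator that $v$ satisfies all the equations of that series when $L_i=l_i$. Acyclicity gives, for every set $W$ and all values $(l_i)$,
$$\sum_{v_W}\prod_{i\in W}\delta_i(v,l_i)=1.\tag{1}$$
Following Tian and Pearl (2002), put
$$Q[T](v)=\Pr(v_T\mid do(v_{\mathbb S\setminus T}))=\mathbb E\prod_{i\in T}\delta_i(v,L_i).$$
Then $Q[T]\ge Q[\mathbb S]=P>0$. Independence and (1) give two identities.

- **(F)** $Q[T]=\prod_S Q[S]$ over the districts $S$ of $T$, and $Q[S]$ involves only $v_{\overline S}$.
- **(M)** $\sum_{v_{T\setminus A}}Q[T]=Q[A]$ whenever $A$ is ancestral in $T$.

Fix disjoint sets $X,Y\subseteq\mathbb S$. Let $D$ be the set of ancestors of $Y$, including $Y$, in the graph obtained by deleting $X$. By (M), the macro total effect is
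$$\Pr(y\mid do(x))=\sum_{v_{D\setminus Y}}Q[D].\tag{2}$$
Every parent of $D$ outside $D$ lies in $X$. Hence $D$ is a union of SCCs exactly when no SCC meets both $X$ and $D$.

**Definition 2 (Macro formula).** Each series has an unlimited supply of symbols ranging over its trajectories. A *macro formula* is a finite expression built from terms $P(w)$, where $w$ lists one symbol per series, by products, quotients and summation over a symbol. A quantity *has a macro formula* if one such expression equals it in every compatible model, for all values of the free symbols.

Free symbols other than $x$ and $y$ are allowed and act as arbitrary reference values. Adjustment formulas, the front-door formula and all outputs of the ID algorithm have this form.

**Definition 3 (Derivability).** A *family* consists of positive functions $Q[T]$, $T\subseteq\mathbb S$, on a product of finite sets, with $\sum_{v_T}Q[T]=1$. We read them as interventional distributions. A family *obeys the do-calculus* if it satisfies every equality licensed by the three rules, applied with d-separation in $G$ as in Ferreira and Assaad (2025a, Theorem 3). An effect is *derivable* if one macro formula equals it in every such family.

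Any finite derivation from the three rules, marginalization, conditioning and the chain rule makes an effect derivable in this sense. Our negative results cover all such derivations, and our positive result constructs one.

**Property 1 (Families that obey the do-calculus).** *Every family satisfying (F) and (M) obeys the do-calculus.*

*Proof.* See the Appendix. ∎

**Remark.** The *product* of two models runs them independently side by side. Effects and macro formulas both multiply under products. Consequently, nothing changes if compatible models are required to use every edge of $G$: multiply by a model that uses all the edges with positive lags.

## 3 Identification of Macro Total Effects

Identity (M) removes a series only together with all its descendants. The next rule can remove a series from inside a feedback loop.

Let $K$ be an SCC and $W\subseteq K$. A *mixture kernel for $W$* is a function
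$$R(v)=\int\prod_{i\in W}\delta_i(v,l_i)\,d\mu(l),$$
where the probability measure $\mu$ may depend on $v_{\mathbb S\setminus K}$ but not on $v_K$. One example is $Q[W]$. A product of mixture kernels for disjoint subsets of $K$ is a mixture kernel for their union.

**Theorem 1 (Soundness of loop closing).** *In any SCG, let $K$ be an SCC and let $Z\subseteq T\cap K$ satisfy $B(Z)\cap\overline{T\setminus Z}=\emptyset$. For every mixture kernel $R$ for $K\setminus Z$,*
$$Q[T\setminus Z]=\sum_{v_{B(Z)}}Q[T]\,\Big(\sum_{v_{K\setminus B(Z)}}R\Big).$$

*Proof.* Fix the exogenous values in $Q[T]$ and those in $R$. The factors $\delta_i$ of $Q[T]$ with $i\in T\setminus Z$ do not involve $v_{B(Z)}$, so they leave the outer sum. Those with $i\in Z$ do not involve $v_{K\setminus B(Z)}$, so they enter the inner sum. What remains is a sum over $v_K$ with one factor $\delta_i$ for each $i\in K$, which equals $1$ by (1). Averaging over the exogenous values gives the result. ∎

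**Example 1.** Consider $X\to U\to W\to X$ with $X\to Y$ and $W\leftrightarrow Y$. By (F) and (M),
$$P(y\mid x,u,w)=\frac{Q[W,Y]}{Q[W]},\qquad P(u,w)=Q[W]\sum_{x}Q[X,U].$$
Theorem 1 with $T=\{W,Y\}$, $Z=\{W\}$ and $R=Q[X,U]$ gives
$$\Pr(y\mid do(x))=\sum_{u,w}P(y\mid x,u,w)\,P(u,w).$$

We now define the two obstructions.

**Definition 4 (Narrow and wide hedges).** For $i\ne j$, write
$$i\Rightarrow j\ \text{ if }\ B(i)\cap\overline{\{j\}}\ne\emptyset,\qquad i\rightsquigarrow j\ \text{ if }\ \mathrm{scc}(i)\cap\overline{\{j\}}\neq\emptyset .$$
A *narrow hedge* is a pair of C-components $F'\subseteq F$ with $F'\subseteq D$ and $F\not\subseteq D$, such that every vertex of $F$ has a $\Rightarrow$-path to $F'$ inside $F$. A *wide hedge* is defined in the same way with $\rightsquigarrow$.

Every narrow hedge is wide. In an acyclic SCG both relations equal $\to$, and both notions reduce to the usual hedge criterion.

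Hedges of either kind are found by *pruning*. For a district $C$ of $D$, start from $T=\mathbb S$ and alternate two steps until neither changes $T$.

- **District step:** replace $T$ by its district containing $C$.
- **Ancestor step:** keep the vertices that have a path to $C$ inside $T$ for the chosen relation.

If pruning ends at $T\neq C$, some vertex of $T\setminus C$ has a bidirected edge to $C$. That vertex is outside $D$, so $C\subseteq T$ is a hedge. Conversely, if $F'\subseteq F$ is a hedge and $F'\subseteq C$, then $F\cup C$ survives every step. Thus there is no hedge exactly when pruning ends at $C$ for every $C$. This test takes polynomial time.

Next, we describe the SCGs for which these obstructions are the only ones. Given a topological order of the SCCs, $T_{\le K}$ and $T_{<K}$ denote the parts of $T$ up to $K$ and before $K$.

**Definition 5 (Insulated SCG).** Join $i$ and $j$ when $i\leftrightarrow j$ and $B(i)\cap B(j)\ne\emptyset$. The resulting connected components are called *blocks*, and each lies in one SCC. Distinct blocks $I,J$ *touch* if $B(I)\cap B(J)\neq\emptyset$. For a block $I\subseteq K$, let $S(I)$ be the district of $\mathbb S_{\le K}$ containing $I$. The block is *exposed* if $S(I)\ne I$.

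- $G$ is *insulated* if, for some order, every block $J$ touching an exposed block $I$ is unexposed and satisfies $\overline J\cap\overline{S(I)}\subseteq\overline I$.
- $G$ is *strongly insulated* if, for some order, every SCC is a single block or has no exposed block.

The second condition implies the first. The strongly insulated SCGs include all acyclic SCGs, all SCGs without confounding between distinct series, and all SCGs whose SCCs are bidirected cliques. They also include every SCG drawn in Ferreira and Assaad (2025a).

Insulation by itself does not restrict the pattern of bidirected edges. In any SCG, insert two unconfounded mediators on each directed edge inside an SCC. Each original vertex is then a block that touches only mediators, and the resulting SCG is insulated.

Fix a reference configuration $v^*$. For a block $I$, let $r_I$ be $Q[S(I)]/Q[S(I)\setminus I]$ with all variables outside $\overline I$ set to their reference values. In particular, $r_I=Q[I]$ when $I$ is unexposed.

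**Property 2 (Reference kernels).** *In an insulated SCG, $r_I$ is a mixture kernel for $I$, and $\pi_K=\prod_{I\subseteq K}r_I$ has a macro formula for every SCC $K$.*

*Proof.* See the Appendix. ∎

The following theorem is our main result.

**Theorem 2 (Global completeness with loop closing).** *In an insulated SCG, $\Pr(y\mid do(x))$ has a macro formula if and only if no SCC meets both $X$ and $D$ and there is no narrow hedge. When a formula exists, one follows from (F), (M) and loop closing.*

*Proof.* Necessity is proved in Theorem 4. For sufficiency, define for each union of blocks $T$
$$\rho[T]=Q[T]\Big/\prod_{I\subseteq T}r_I .$$
By Property 2, $\rho[\mathbb S]=P/\prod_K\pi_K$ has a macro formula. Blocks are C-components and are strongly connected under $\Rightarrow$, so pruning produces only unions of blocks. We show that both steps preserve the existence of a macro formula for $\rho[T]$.

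Let $Z\subseteq T\cap K$ be a union of blocks with $B(Z)\cap\overline{T\setminus Z}=\emptyset$. The kernels $r_I$ with $I\subseteq Z$ do not involve $v_{K\setminus B(Z)}$, and those with $I\subseteq T\setminus Z$ do not involve $v_{B(Z)}$. Theorem 1 with $R=\prod_{I\subseteq K\setminus Z}r_I$ therefore reads
$$\rho[T\setminus Z]=\sum_{v_{B(Z)}}\rho[T]\,\Big(\sum_{v_{K\setminus B(Z)}}\pi_K\Big).\tag{3}$$

*Ancestor step.* Remove the discarded vertices one SCC at a time, from last to first. Let $Z\subseteq K$ be the current group. The set $B(Z)$ misses the scope of the retained vertices, since no $\Rightarrow$-edge leads from $Z$ to them. It also misses the scope of every earlier SCC. Hence (3) applies.

*District step.* We prove by induction on $|T|$ that a formula for $\rho[T]$ yields one for $\rho[S]$, for each district $S$ of $T$. Let $K$ be the last SCC meeting $T$.

If $T\cap K$ contains an unexposed block $J$, then $J$ is a district of $T$ and $\rho[J]=1$. By (F), $\rho[T\setminus J]=\rho[T]$, and induction applies.

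Otherwise, all blocks in $T\cap K$ are exposed, so no two of them touch. Any one of them, say $I$, satisfies $B(I)\cap\overline{T\setminus I}=\emptyset$, and (3) gives $\rho[T\setminus I]$. Induction gives $\rho[S]$ for every district $S$ of $T$ that does not contain $I$. The remaining district is obtained by division, since $\rho[T]=\prod_S\rho[S]$.

*Conclusion.* The set $D$ is a union of SCCs, so its districts $C$ are unions of blocks. As there is no narrow hedge, pruning ends at $C$, and each $\rho[C]$ has a macro formula. Finally,
$$Q[D]=\prod_C\rho[C]\prod_{K\subseteq D}\pi_K,$$
and (2) gives the effect. ∎

We next determine what the three original rules achieve without loop closing.

**Theorem 3 (Exact reach of the do-calculus).** *In a strongly insulated SCG, $\Pr(y\mid do(x))$ is derivable if and only if no SCC meets both $X$ and $D$ and there is no wide hedge.*

*Proof.* Necessity is proved in Theorem 4. For sufficiency, work in any family that obeys the do-calculus. Rule 3 gives (M), and shows that $Q[A]$ involves only $v_{\overline A}$. In both applications, the vertices whose intervention is deleted are isolated in the mutilated graph.

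Put $c_K[T]=Q[T_{\le K}]/Q[T_{<K}]$. This is a conditional distribution of $v_{T\cap K}$, and it involves only variables in $\mathbb S_{\le K}$. If $S$ is a union of districts of $T_{\le K}$ containing $T\cap K$, Rule 2 gives
$$c_K[T]=c_K[S].\tag{4}$$
To check the rule, let $W=T_{\le K}\setminus S$ and delete the directed edges out of $W$. Inside $T_{\le K}$, a path from $T\cap K$ to $W$ must leave $S$ along a directed edge. The tail of that edge lies in $S\setminus K$ and is a conditioned non-collider.

Call an SCC *whole* if it is a single block, and *split* otherwise. For a union of blocks $T$, let $\kappa[T]$ be the product of the $c_K[T]$ over the whole SCCs $K\subseteq T$. A split SCC has no bidirected edge to an earlier vertex, so (4) yields
$$Q[T]=\kappa[T]\prod_{K\text{ split}}Q[T\cap K].\tag{5}$$
Both $\kappa[\mathbb S]$ and, for split $K$, $Q[K]=c_K[\mathbb S]$ are products of conditionals of $P$. We carry $\kappa[T]$ through the pruning for $\rightsquigarrow$.

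*District step.* Each factor $c_K[T]$ is recovered from $\kappa[T]$ by summing out the whole SCCs in reverse order and dividing consecutive results. By (4), the factors belonging to a district $S$ multiply to $\kappa[S]$.

*Ancestor step.* This step discards either all or none of each $T\cap K$. Remove these groups from last to first, so that $K\cap\overline{T\setminus K}=\emptyset$ at each removal. If $K$ is whole, (M) and (5) give $\kappa[T\setminus K]=\sum_{v_K}\kappa[T]$.

If $K$ is split, the vertices of $K\setminus T$ were discarded in district steps, so they have no bidirected edge to $T$. Hence $\kappa[T\cup K]=\kappa[T]$ by (4). Applying (M) and (5) to $T\cup K$ gives $\kappa[T\setminus K]=\sum_{v_K}\kappa[T]\,Q[K]$.

As there is no wide hedge, we obtain $\kappa[C]$ for every district $C$ of $D$. Their product is $\kappa[D]$ by (4). Since $D$ is a union of SCCs, (5) and (2) complete the derivation. ∎

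The SCG of Example 1 has the wide hedge $\{Y\}\subseteq\{W,Y\}$ but no narrow hedge. Its adjustment formula is therefore beyond the reach of the three rules. Adding $U\to Y$ makes the hedge narrow, and then no macro formula exists, although there is still no ordinary hedge.

### 3.1 Hedges and Non-existence of Formulas

Ferreira and Assaad (2025a, Theorem 5) state that an effect is not identifiable if a hedge appears once each SCC is made a bidirected clique. They call such a hedge an SC-hedge. The following example shows that this statement is incorrect.

**Example 2.** Consider $X\leftrightarrow U\rightleftarrows W\leftrightarrow Y$ with $X\to Y$ and $W\to Y$. After adding $U\leftrightarrow W$, the forest $X\to Y\leftarrow W\leftarrow U$ and its root $Y$ form a hedge. Nevertheless, Rules 2 and 3 give $\Pr(y\mid do(x))=\sum_{u,w}P(y\mid x,u,w)P(u,w)$.

To prove that our obstructions are valid, we need four properties. The first holds for any macro formula, whatever it computes.

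**Property 3 (Structure of macro formulas).** *Let $\Phi$ contain $m$ occurrences of $P$. There are signs $\sigma_1,\dots,\sigma_m$ and a constant $c$, depending only on $\Phi$, with the following property. To each positive $P$ and each choice of values for the free symbols, one can attach probability distributions $\Lambda_1,\dots,\Lambda_m$ on configurations so that:*

1. *for every function $s$,*
$$\dot\Phi(s):=\frac{d}{d\varepsilon}\log\Phi\big(P(1+\varepsilon s)\big)\Big|_{\varepsilon=0}=\sum_r\sigma_r\Lambda_r(s),$$
*where $\Lambda_r(s)$ is the mean of $s$ under $\Lambda_r$;*
2. *if $P$ is a product, then $\Phi$ and each $\Lambda_r$ are the corresponding products;*
3. *if each entry of $P$ changes by a factor in $[e^{-\theta},e^{\theta}]$, then $\Phi$ and each entry of each $\Lambda_r$ change by a factor in $[e^{-c\theta},e^{c\theta}]$.*

Now take a closed directed walk $i_0\to\dots\to i_k=i_0$ without self-loop steps. For each position $a\in\mathbb Z_k$, let series $i_a$ carry a binary trajectory $z^a$ of length $n$. All other variables are constant. Put $\eta=1/(4n)$.

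For $\lambda\in\{1,2\}$, the *cycle model* $N_\lambda$ makes each $z^a_1$ a fair bit. Each later $z^a_t$ copies $z^{a-1}_{t-1}$, except that a $0$ is flipped with probability $\lambda\eta$ and a $1$ with probability $\eta/\lambda$. Write $q_\lambda(z\Vert z')$ for the law of one trajectory when the preceding trajectory is set to $z'$.

**Property 4 (Close distributions with distant mechanisms).** *The distributions of $N_1$ and $N_2$ satisfy $|\log(P_2/P_1)|\le 2k$ everywhere. For every $z'$ there is a $z$ with*
$$\left|\log\frac{q_2(z\Vert z')}{q_1(z\Vert z')}\right|\ge\frac{(n-1)\log 2-1}{2}.$$

The next property is the key step. It provides a function that has mean zero under one mechanism of the cycle, but that the formula treats as the constant $1$.

**Property 5 (A centered function that acts as a constant).** *Fix $\Phi$ and a marked step of a closed walk. There are a product of cycle models on this walk, values of the free symbols, and a function $f(z,z')$ such that*
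$$\sum_z q(z\Vert z')f(z,z')=0\ \text{ for all }z',\qquad \Lambda_r(f)=1\ \text{ for all }r.$$
*Here $z$ and $z'$ are the trajectories at the head and tail of the marked step, and $q$ is the kernel of that step in the product model.*

Finally, consider an unconfounded model in which $V_{i,t}$ has a positive kernel $q_{i,t}$ that depends only on earlier values of the parents of $i$ other than $i$. An *elementary score at $(i,t)$* is a function of $v_{i,t}$ and of these earlier values that has mean zero under $q_{i,t}$.

**Property 6 (Weak confounding).** *Let $F$ be a C-component. Let $s$ be a product of elementary scores at distinct variables whose series are exactly those of $F$, with only one factor if $|F|=1$. For small $\varepsilon>0$, some compatible model has*
$$Q_\varepsilon[T]=Q[T]\,\big(1+\varepsilon s\,\mathbf 1[F\subseteq T]\big)\quad\text{for all }T.\tag{6}$$

Properties 3 to 6 are proved in the Appendix.

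**Theorem 4 (Obstructions in arbitrary SCGs).** *In every SCG:*

1. *if an SCC meets both $X$ and $D$, the effect has no macro formula;*
2. *if there is a narrow hedge, the effect has no macro formula;*
3. *if there is a wide hedge, the effect is not derivable.*

*An effect without a macro formula is not derivable.*

*Proof.* The last sentence holds because compatible models obey the do-calculus. In each of the three cases, suppose that a formula $\Phi$ of the stated kind exists.

**Part 1.** Some cycle contains an edge $i\to j$ with $i\in X$ and $j\in D$. Put $N_1$ and $N_2$ on this cycle, and choose $x$ so that the cycle trajectory of $i$ is zero. Under $do(x)$, the cycle trajectory of $j$ consists entirely of ones with probability $\frac12(\lambda\eta)^{n-1}$.

After time $n$, copy the indicator of this event along a directed path in $D$ from $j$ to $Y$, with error probability $\gamma>0$ at each step. No copying is needed if $j\in Y$. Use the same copying kernels in both models, so that $P_2/P_1$ is unchanged.

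By Properties 3 and 4, the probabilities under $do(x)$ of any event on $Y$ differ by a factor at most $e^{2kc}$. Letting $\gamma\to0$ gives $2^{n-1}\le e^{2kc}$, which fails for large $n$.

**A construction for Parts 2 and 3.** Let $F'\subseteq F$ be the hedge. For $i\in F\setminus F'$, let $\nu(i)$ be the next vertex on a shortest path to $F'$ inside $F$, for the relevant relation. Call $i$ *direct* if $i\to\nu(i)$, and *indirect* otherwise.

For indirect $i$, there is a vertex $h_i\neq i$ in $\mathrm{scc}(i)\cap\overline{\{\nu(i)\}}$. Choose a closed walk through $h_i$ with a marked step into $i$. For a narrow hedge we can choose $h_i$ with $h_i\to i$, and we then take a simple cycle with this edge marked.

Give the vertices of $F$ disjoint time windows, with the window of $i$ before that of $\nu(i)$. Form the product of the following unconfounded models.

- For indirect $i$, run the model of Property 5 during the window of $i$. Let $f_i$ be the function it provides.
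- Every other $i\in F$ emits a fair sign $\xi_i$ during its window.
- If $i\in F'$, this sign is then copied along a shortest directed path in $D$ from $i$ to $Y$. The copying occurs after all the windows, with error probability $1/4$ per step.

Give the free symbols the values from Property 5 in the cycle factors, and the value $+1$ in all sign coordinates. Define
$$s_0=\prod_{i\in F'}\xi_i,\qquad s=s_0\prod_{i\text{ indirect}}f_i.$$

Apply Property 6 to $F'$ and $s_0$. Since $F'\subseteq D$, equation (2) gives $\dot\Phi(s_0)=\mathbb E[s_0\mid y,do(x)]$. This is positive, because the signs are independent and each is positively correlated with its copy in $Y$.

Each $\Lambda_r$ is a product over the factors of the model, and $\Lambda_r(f_i)=1$. Therefore
$$\dot\Phi(s)=\dot\Phi(s_0)>0.\tag{7}$$
We reach a contradiction by showing that $\dot\Phi(s)=0$.

**Part 2.** For indirect $i$, the centering of $f_i$ gives
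$$f_i(z,z')=\sum_{b,b'}q(b\Vert b')f_i(b,b')\;u_b(z,z')\;\mathbf 1[z'=b'],\qquad u_b=\frac{\mathbf 1[z=b]}{q(b\Vert z')}-1.$$
For direct $i$, insert $1=\xi_i\cdot\xi_i$ into $s$.

In each term of the resulting expansion, assign to $i\in F$ its own factor, $u_b$ or $\xi_i$. For $i\notin F'$, assign the accompanying factor, $\mathbf 1[z'=b']$ or $\xi_i$, to $j=\nu(i)$. This factor concerns $j$ or a parent of $j$, at times before the window of $j$.

For any variable and any value $a$, we can write
$$\mathbf 1[v_{j,t}=a]=q_{j,t}(a\mid\cdot)\,(1+e_{j,t})$$
with $e_{j,t}$ an elementary score. Thus $u_b=\prod_t(1+e_{i,t})-1$ is a sum of nonempty products of elementary scores in the window of $i$.

Use the same identity to expand any indicator of $j$'s own past that was assigned to $j$. Apart from elementary scores, the factors assigned to $j$ now depend only on its parents before its window. Absorb them into one elementary score in that window.

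Hence $s$ is a linear combination of products $s'$ to which Property 6 applies with the set $F$; note that $|F|\geq2$. Since $F\not\subseteq D$, the perturbation (6) leaves $Q[D]$ unchanged. So $\dot\Phi(s')=0$ for each $s'$. By linearity $\dot\Phi(s)=0$, which contradicts (7).

**Part 3.** Define $Q_\varepsilon$ directly by (6), using $F$ and $s$. These functions are positive for small $\varepsilon$. They satisfy (F), because $F$ is a C-component and $s$ involves only $v_{\overline F}$.

To check (M), let $A$ be ancestral in $T$ and put $Z=T\setminus A$. The cases $F\not\subseteq T$ and $F\subseteq A$ follow from (M) for the unperturbed model. In the remaining case, $F\subseteq T$ meets $Z$. Since the model is unconfounded, $Q[T]=Q[A]Q[Z]$, and we need
$$\sum_{v_Z}Q[Z]\,s=0.$$
This sum is a product over the factors of the model, so it suffices to find one factor that vanishes.

If some $i\in F'$ lies in $Z$, sum out the copies of $\xi_i$ carried by $Z$, from last to first. What remains is the mean of $\xi_i$, which is zero.

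Otherwise, following $\nu$ from a vertex of $F\cap Z$ leads to some $i\in Z$ with $\nu(i)\in A$. As $A$ is ancestral, $i$ is indirect and $h_i\notin Z$. Follow the closed walk from the head of its marked step to the first position carried by a vertex outside $Z$. The kernel of that position is absent from $Q[Z]$. The intermediate trajectories can therefore be summed out in reverse order, and none of them is the tail of the marked step. The sum over the head is then $\sum_zq(z\Vert z')f_i(z,z')=0$.

This proves (M), and the case $A=\emptyset$ gives normalization. By Property 1, the family $Q_\varepsilon$ obeys the do-calculus. Its effect (2) does not depend on $\varepsilon$, because $F\not\subseteq D$. Hence $\dot\Phi(s)=0$, which contradicts (7). ∎

The last example shows that the converses in Theorems 2 and 3 need some assumption on the graph.

**Example 3.** Consider $X\to Y\rightleftarrows Y'\leftrightarrow X$ and the effect of $X$ on $(Y,Y')$. No SCC meets both $X$ and $D$, and there is no wide hedge. Take one time step, and let $E$ be an independent sign with mean $1/2$.

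In a first model, $X$ equals a hidden fair sign $H$, $Y$ is an independent fair sign, and $Y'=HYE$. In a second model, $X$ and $Y'$ are independent fair signs and $Y=XY'E$. Both have $P=(1+xyy'/2)/8$, but their effects are $1/4$ and $(1+xyy'/2)/4$.

## 4 Related Works

The closest work is Ferreira and Assaad (2025a). Its rule-by-rule completeness was extended to cyclic cluster graphs by Ferreira and Assaad (2025b, 2025c). Yvernes et al. (2025) gave an atomically complete calculus for arbitrary known cluster sizes and left global completeness open. Anand et al. (2023) obtained a complete identification algorithm for acyclic cluster graphs, where our criteria coincide with the ordinary hedge criterion.

For cyclic structural models, Forré and Mooij (2020) gave an ID algorithm that treats every SCC as a unit. It does not return the formulas of Examples 1 and 2. Kivva, Novik and Kiyavash (2026) formalized the completeness of the do-calculus and showed that it fails in acyclic graphs when arbitrary collections of marginal distributions are given as input.

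Several of our tools come from earlier work. The factorization (F) and the alternation between districts and ancestors follow Tian and Pearl (2002) and Shpitser and Pearl (2006). Property 1 uses the moralization argument of Lauritzen et al. (1990), which Spirtes (1995) applied to cyclic graphs. Entrywise relative perturbations of identification formulas were studied by Schulman and Srivastava (2016). Property 6 adapts the parity construction of Shpitser and Pearl (2006) and is close to the tangent-space argument of Evans (2018). The two cycle models differ by an approximate Doob $h$-transform, and Property 5 uses a form of the tensor-power trick.

## 5 Conclusion

We characterized the macro total effects that have a macro formula in insulated SCGs, and showed that loop closing, together with (F) and (M), finds a formula for all of them. In strongly insulated SCGs, we also characterized the effects that the do-calculus derives by itself. The necessity half of each characterization holds in every SCG.

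Three limitations remain. First, we do not characterize the existence of formulas in all SCGs, and Example 3 shows that further obstructions occur outside the insulated class. Second, an effect without a macro formula might still be identifiable by an estimand that refers to individual time points or uses other operations. Third, we assume that every series is observed from the start of the process.

## Appendix

**Proof of Property 1.** In this proof, $X,Y,W$ are the disjoint sets appearing in a rule. Let $T$ be the complement of the set intervened on in both sides of the rule. Vertices outside $T$ are conditioned non-colliders on any path through them, so all separations can be read in the induced graph $G[T]$.

We begin with a graphical fact. Suppose $W$ d-separates $X$ and $Y$ in a graph $H$, and let $A$ be the set of ancestors of $X\cup Y\cup W$ in $H$. Link two vertices of $A\setminus W$ if both lie in the $H$-scope of one district of $A$. We claim that no chain of links joins $X$ to $Y$.

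Linked vertices are joined by a walk in $A$ whose inner vertices are all colliders. A chain would thus give a walk in $A$ from $X$ to $Y$ with no non-collider in $W$. A collider that is not an ancestor of $W$ has a directed path to $X$ or $Y$ that avoids $W$. Substituting this path for the corresponding side of the walk reduces the number of such colliders. We end with an active walk, which yields an active path (Ferreira and Assaad 2025a, Property 1, whose proof does not use acyclicity). This is a contradiction.

Hence $A\setminus W$ splits into $A_1\supseteq X$ and $A_2\supseteq Y$ so that no district of $A$ has an $H$-scope meeting both. Let $h$ be the product of the $Q[S]$ over the districts whose scope meets $A_2$.

*Rule 1.* Take $H=G[T]$. By (F), $Q[A]=hg$, where $h$ does not involve $A_1$ and $g$ does not involve $A_2$. Together with (M), this gives the required conditional independence.

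*Rule 2.* Let $H$ be $G[T]$ without the directed edges out of $X$. This deletion changes neither $A$ nor its districts. The districts in $h$ contain no vertex of $X$, so they are also districts of $A\setminus X$. Thus $Q[A]=hg$ and $Q[A\setminus X]=hg'$, where $g$ and $g'$ do not involve $A_2$, and $h$ does not involve $A_1\setminus X$. By (M), both sides of the rule are proportional in $y$ to $\sum_{v_{A_2\setminus Y}}h$.

*Rule 3.* Let $X_1$ consist of the vertices of $X$ that are ancestors of $W$ in $G[T]$, and put $X_2=X\setminus X_1$. No vertex of $X_2$ is an ancestor of $Y$, since a shortest directed path from $X_2$ to $Y$ would be active in the mutilated graph.

The set $A'$ of ancestors of $Y\cup W$ therefore meets $X$ exactly in $X_1$, and $W$ d-separates $X_1$ from $Y$ in $G[A']$. By Rules 2 and 1, $Q[A'\setminus X_1]$ and $Q[A']$ have the same conditional distribution of $y$ given $w$. By (M), these are the two sides of Rule 3. ∎

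**Proof of Property 2.** If $I$ is unexposed, $r_I=Q[I]$ is a mixture kernel. Let $I\subseteq K$ be exposed, and put $S=S(I)$. The other vertices of $S$ lie before $K$ or in other exposed blocks, which do not touch $I$. Hence $B(I)\cap\overline{S\setminus I}=\emptyset$.

Once the variables outside $\overline I$ are set to their reference values, the weight $\prod_{i\in S\setminus I}\delta_i/Q[S\setminus I]$ no longer involves $v_K$. It is nonnegative and has mean one. Reweighting the exogenous law by it exhibits $r_I$ as a mixture kernel.

To compute $\pi_K$, start from $H=Q[\mathbb S_{\le K}]$, which is a marginal of $P$ by (M). Treat the exposed blocks $I$ of $K$ in turn. Write $b$ for the variables in $B(I)$ and $o$ for those in $\overline{S(I)}\setminus\overline I$. Leaving all other variables unchanged, replace $H$ by
$$\frac{H(b,o^*)\,H(b^*,o)}{H(b^*,o^*)}.$$
This operation preserves macro formulas and is multiplicative. It fixes every factor that does not involve $b$, and every factor that does not involve $o$.

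We claim that, up to a factor free of $v_K$, the function $H$ is always the product of:

- the factors $Q[J]$ of the unexposed blocks of $K$;
- the kernels $r_{I'}$ of the blocks already treated;
- for each district $S'$ of $\mathbb S_{\le K}$ containing exposed blocks of $K$, the factor $Q[S']$ with the variables $B(I')$ of its treated blocks set to their reference values.

This holds initially by (F). When $I$ is treated, only the factor $H_S$ of $S=S(I)$ and the factors $Q[J]$ of blocks touching $I$ can involve $b$. By insulation, the latter do not involve $o$. So only $H_S$ changes.

Now $H_S(b,o^*)$ equals $r_I$ up to a factor free of $v_K$. The denominator $H_S(b^*,o^*)$ is free of $v_K$, and $H_S(b^*,o)$ is the new factor of $S$. This proves the claim.

After all exposed blocks have been treated, $H$ is proportional to $\pi_K$ as a function of $v_K$. Since $\pi_K$ is a mixture kernel for $K$, (1) gives $\pi_K=H/\sum_{v_K}H$. ∎

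**Proof of Property 3.** Descend the expression tree of $\Phi$ towards the $r$-th occurrence of $P$. At each node $\sum_w\Psi$ on the way, draw $w$ with probability $\Psi/\sum_w\Psi$, given the values already fixed. Let $\Lambda_r$ be the law of the argument of $P$ that is reached. Let $\sigma_r=-1$ if the descent enters an odd number of denominators, and $\sigma_r=1$ otherwise.

Logarithmic derivatives add over products and subtract over quotients. At a summation, they are averaged with the probabilities just described. This proves the first claim.

If $P$ is a product, every subexpression factorizes, by induction. So does every sampling probability, which proves the second claim.

For the third claim, induction shows that the logarithm of any subexpression changes by at most $m\theta$. The logarithm of each sampling probability thus changes by at most $2m\theta$. If $\Phi$ contains $d$ summations, $c=2m(d+1)$ suffices. ∎

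**Proof of Property 4.** For one copying step with input $b'$ and output $b$, the ratio of the probabilities in $N_2$ and $N_1$ is $2^{b-b'}e^{\tau}$. Here $\tau=0$ if $b\neq b'$, and $|\tau|\le2\eta$ otherwise. Therefore
$$\left|\log\frac{q_2(z\Vert z')}{q_1(z\Vert z')}-\Delta(z,z')\log2\right|\le\frac12,\qquad \Delta(z,z')=\sum_{t=2}^n(z_t-z'_{t-1}).$$
Around the walk, the sum telescopes:
$$\sum_a\Delta(z^a,z^{a-1})=\sum_a(z^a_n-z^a_1)\in[-k,k].$$
Hence $|\log(P_2/P_1)|\le k(\log 2+\frac12)\le2k$.

For fixed $z'$, the values of $\Delta$ at the two constant trajectories differ by $n-1$. One of them has absolute value at least $(n-1)/2$, which gives the second claim. ∎

**Proof of Property 5.** Choose $n$ with $((n-1)\log2-1)/2>4kc$, and set all free symbols to zero. Call $g(z,z')$ *centered in $N_\lambda$* if $\sum_zq_\lambda(z\Vert z')g(z,z')=0$ for all $z'$.

Fix $r$. Suppose that, in both $N_1$ and $N_2$, the distribution $\Lambda_r$ gives mean zero to every centered function. Testing the functions
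$$\mathbf 1[z'=b']\,\big(\mathbf 1[z=b]-q_\lambda(b\Vert b')\big)$$
shows that $\Lambda_r(b\mid b')=q_\lambda(b\Vert b')$ for every $b'$ of positive probability.

By Properties 3 and 4, the two versions of $\Lambda_r$ have the same support, and their conditional probabilities differ by a factor at most $e^{4kc}$. This contradicts the second claim of Property 4.

Thus one of the two models, say $N_{\lambda_r}$, has a centered function $g_r$ with $\Lambda_r(g_r)\neq0$. Rescale it so that $\Lambda_r(g_r)=1$. In the product of $N_{\lambda_1},\dots,N_{\lambda_m}$, put
$$f=1-\prod_{r=1}^m(1-g_r),$$
where $g_r$ is evaluated on the $r$-th factor. The kernel $q$ is a product, so $f$ is centered. Each $\Lambda_r$ is also a product, and its $r$-th factor gives $1-g_r$ mean zero. Hence $\Lambda_r(f)=1$. ∎

**Proof of Property 6.** Write $s=\prod_{a\in\mathcal C}s_a$, where $\mathcal C$ is a set of variables. Join two variables of $\mathcal C$ if their series are distinct and joined by a bidirected edge. This graph is connected, because $F$ is a C-component and either $|F|\ge2$ or $|\mathcal C|=1$.

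Choose a spanning tree and attach an independent hidden fair sign $\zeta_e$ to each of its edges. For small $\gamma>0$, replace the kernel $q_a$ of each $a\in\mathcal C$ by
$$q_a\Big(1+\gamma s_a\prod_{e\ni a}\zeta_e\Big).$$
These are positive probability kernels, and the resulting model is compatible with $G$.

Expand the product of the kernels of $T$ and average over the signs. A term indexed by $\mathcal C'\subseteq\mathcal C$ survives only if no tree edge has exactly one end in $\mathcal C'$. This leaves $\mathcal C'=\emptyset$ and, when $F\subseteq T$, $\mathcal C'=\mathcal C$. We obtain (6) with $\varepsilon=\gamma^{|\mathcal C|}$. ∎
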